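# EQ-IL: Optimal Imitation from Imperfect Demonstrations with Uncalibrated Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning from imperfect demonstrations often relies on confidence scores. Its theory identifies a score with the posterior probability that a demonstration came from an optimal policy, but annotators do not report posteriors. We determine how many scores are needed when they are noisy and distorted in an unknown way.

Suppose that the mean score is at least $g(r)$ at posterior $r$ and at most $\beta$ at posterior zero. Let $\phi$ be the convex envelope of $g$, and let $h=(\sqrt{\phi}-\sqrt{\beta})_+^2$. With known dynamics, $N$ candidate rewards and a fraction $\eta$ of optimal demonstrations, $O(\log N/(\varepsilon h(\eta)))$ scored trajectories yield an $\varepsilon$-optimal policy. The bound is independent of the horizon and of the complexity of the demonstrators. Our algorithm, Equalized Imitation Learning (EQ-IL), attains it without knowing $g$, $\beta$ or $\eta$. A lower bound matches it up to a universal constant for every $g$ and all $\beta,\eta\le1/2$.

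When scores are attached to state-action pairs, as in 2IWIL and PN-GAIL, the complexity at a fixed horizon is instead $\Theta(\log N/h(\Theta(\eta\varepsilon)))$. Thus trajectory scores tolerate any bias below $\eta/2$, whereas with state-action scores every positive bias can cause an error that no learner removes.

## 1 Introduction

Imitation learning replaces reward design with demonstrations. Generative Adversarial Imitation Learning (GAIL) (Ho & Ermon, 2016) reproduces the behavior it is shown, including its mistakes. When most demonstrations are non-optimal, the learner needs some indication of quality.

Wu et al. (2019) proposed confidence scores for this purpose, and their method 2IWIL weights each state-action pair by its score. Liu et al. (2025) observed that a frequent action with a low score can then outweigh a rare action with a high score. Their method PN-GAIL also treats low scores as negative evidence. Its aim is to learn an optimal policy from few, possibly unreliable, scores, whatever the demonstrators happen to prefer.

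Both methods are derived from Bayes' rule, with the score equal to the posterior. If that identity held, however, weighting would already recover the optimal demonstrator exactly. The difficulty that Liu et al. identify arises when bad actions receive positive scores, which means that the scores are uncalibrated. This leads to the question behind their work: *which annotators allow an optimal policy to be learned, and from how many scores?*

We answer it for arbitrary distortion curves. Our contributions are the following.

1. We introduce EQ-IL, which learns an $\varepsilon$-optimal policy from $25\log(9N/\delta^2)/(\varepsilon h(\eta))$ scored trajectories. It models neither the demonstrators nor the annotator. Every strictly increasing distortion permits the same $1/\varepsilon$ rate as clean demonstrations.
2. We prove a matching lower bound, which holds even with unlimited unlabeled demonstrations. The $1/\varepsilon$ rate is attainable exactly when $h(\eta)>0$.
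3. We prove upper and lower bounds for state-action scores. There the accuracy moves inside the function $h$, so a distortion can change the exponent of the rate or prevent learning altogether.

## 2 Related Work

**Imitation learning.** Syed & Schapire (2007) use multiplicative weights over rewards to match a demonstrator from $O(\log N/\varepsilon^2)$ trajectories. Joshi et al. (2025) obtain $O(\log N/\varepsilon)$ for optimal demonstrators in contextual bandits. Theirs is the closest algorithm to ours. We borrow its idea of raising the weight of rewards under which the learner does badly, while keeping the total weight bounded. Chakraborty & Ma (2026) show that merely matching a suboptimal demonstrator with a single response requires order $1/\varepsilon^2$ samples. Foster et al. (2024) give horizon-free bounds for behavior cloning. These results compete with the policy that generated the data. We compete with an optimal policy that generated a small, unidentified part of it.

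**Weighting-based imitation learning from imperfect demonstrations.** The analyses of 2IWIL and PN-GAIL assume calibrated scores. Tangkaratt et al. (2021) need no scores, but require a majority of optimal demonstrations. Sriraman et al. (2026) and Lee et al. (2026) study a different model, in which an expert's actions are corrupted at each step. In classification, distorted labels have been corrected using known flip rates (Natarajan et al., 2013), a parametric skew (Shinoda et al., 2020), or isotonic calibration (Ushio et al., 2025). We do not recover the posterior, which our assumptions leave unidentified. We also assume no pointwise margin of the kind used by Massart & Nédélec (2006). Some optimal trajectories may score below flawed ones.

**Ranking-based imitation learning from imperfect demonstrations.** Rankings can be used to fit a reward (Brown et al., 2019) or confidence weights (Zhang et al., 2021). Cai et al. (2023) use vague comparisons, and Kim et al. (2026) use declared suboptimality levels. We know of no earlier minimax rate for imitation from confidence scores with an unknown distortion.

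## 3 Preliminaries

**Reinforcement learning.** We consider an MDP with finite state and action spaces and horizon $H$. Policies may be randomized and history dependent. Drawing a policy at the start of an episode gives the trajectory law of another such policy, so mixtures count as policies.

The learner knows the dynamics, as in the known-transition model of Rajaraman et al. (2020). This idealizes the simulator used by GAIL. It also knows a class $\mathcal F$ of $N$ return functions, which map trajectories to $[0,1]$ and include the true return $f^*$. Write

$$\Delta_f(\pi)=\max_{\pi'}\mathbb E_{\pi'}f-\mathbb E_\pi f,\qquad \Delta=\Delta_{f^*}.$$

**Imperfect demonstrations.** A demonstration $x$ takes one of two forms.

- *Trajectories.* Here $x=(s_1,a_1,\dots,s_H,a_H)$, and $p_\pi$ is its law under $\pi$.
- *Pairs.* Here $x=(t,s,a)$ and $p_\pi(x)=\Pr_\pi(s_t=s,a_t=a)/H$. Returns are sums of per-step rewards, with optimal value functions $V^f_t,Q^f_t$. Fix $G\ge1$ such that $H(V^f_t(s)-Q^f_t(s,a))\le G$ for all $f,t,s,a$. The choice $G=H$ is always valid.

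Let $\pi_{\rm opt}$ satisfy $\Delta(\pi_{\rm opt})=0$, and let $\pi_{\rm non}$ be arbitrary. For $\eta\in(0,1]$, the data distribution and the posterior are

$$p=\eta p_{\rm opt}+(1-\eta)p_{\rm non},\qquad r(x)=\eta p_{\rm opt}(x)/p(x).$$

**Uncalibrated confidence.** The learner observes $n$ i.i.d. samples $(x_i,y_i)$, where $x_i\sim p$ and $y_i\in[0,1]$. Let $c(x)=\mathbb E[y\mid x]$. Fix any function $g:[0,1]\to[0,1]$ and any $\beta\in[g(0),1]$.

**Assumption 3.1.** *On the support of $p$, (i) $c(x)\ge g(r(x))$, and (ii) $c(x)\le\beta$ whenever $r(x)=0$.*

Within these limits, the score distribution may depend on $x$ arbitrarily. The setting of 2IWIL and PN-GAIL has $y=r(x)$, so it satisfies the assumption with $g(\rho)=\rho$ and $\beta=0$.

Let $\phi$ be the largest convex function below $g$. Equivalently, $\phi(\rho)$ is the infimum of $\mathbb E g(R)$ over finitely supported $R\in[0,1]$ with mean $\rho$. Define

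$$h(\rho)=\big(\sqrt{\phi(\rho)}-\sqrt\beta\big)_+^2. \tag{1}$$

Since $\phi$ is convex and $\phi(0)\le\beta$, the function $h$ is nondecreasing, and it is continuous on $(0,1)$. Also $h(\rho)\le(\phi(\rho)-\phi(0))_+\le\rho$. Throughout, $\varepsilon,\delta\in(0,1)$ and $L=\log(9N/\delta^2)$.

## 4 Approach

We first explain the obstacle through an example, then construct EQ-IL and state its guarantees. Proofs are in Appendix B.

### 4.1 Motivation

In the example of Liu et al. (2025), a bad action has frequency $5/6$ and score $0.2$, while a good action has frequency $1/6$ and score $0.8$. This fits our model with $H=1$, $\eta=1/6$, $g(\rho)=0.2+0.6\rho$ and $\beta=0.2$.

Weighting by the scores gives the bad action probability $5/9$. For PN-GAIL, the derivative of the population objective with respect to an action probability $q(a)$ is

$$\log\Big(1-\frac{c(a)p(a)}{p(a)+q(a)}\Big).$$

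It increases strictly in $q(a)$, and the two derivatives agree when the bad action has probability $5/18$. Negative evidence halves the error, but more data cannot remove the rest.

Suppose instead that we compare scores with a threshold between $\beta$ and $\phi(\eta)$. A candidate reward gains weight when it criticizes a low-scored demonstration and loses weight when it criticizes a high-scored one. The true reward is safe, because it criticizes only demonstrations with $r=0$. Wrong rewards can also gain, however, if the non-optimal demonstrator prefers the trajectories that they criticize.

We remove this effect by scaling the criticism down until its total has the same expectation under every policy. The optimal demonstrator then receives exactly an $\eta$ share of it, whatever the other demonstrator prefers. By Jensen's inequality, the criticized demonstrations have average score at least $\phi(\eta)$, so the candidates lose weight collectively.

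### 4.2 Equalized Imitation Learning

Let $F\ge0$ be a cost on trajectories. For histories $z_t=(s_1,a_1,\dots,s_t)$, define

$$Q_F(z_H,a)=F(z_H,a),\qquad V_F(z_t)=\min_aQ_F(z_t,a),$$

and $Q_F(z_t,a)=\mathbb E[V_F(z_{t+1})\mid z_t,a]$ for $t<H$. With the convention $0/0=1$, set

$$\psi_F(x)=\prod_{t=1}^H\frac{V_F(z_t)}{Q_F(z_t,a_t)}\in[0,1].$$

**Lemma 4.1 (equalization).** *Every policy $\pi$ satisfies $\mathbb E_\pi[\psi_FF]=\min_{\pi'}\mathbb E_{\pi'}F$.*

This is a multiplicative form of martingale duality for dynamic programs, in the spirit of Jamshidian (2007) and Brown et al. (2010). We use it twice. The first use defines the criticism $\ell_f(x)\in[0,1]$:

$$\begin{aligned}
\text{trajectories:}\quad&\ell_f=(1-\psi_{1-f})(1-f),&\quad \mathbb E_{p_\pi}\ell_f&=\Delta_f(\pi);\\
\text{pairs:}\quad&\ell_f=H(V^f_t-Q^f_t)/G,&\quad \mathbb E_{p_\pi}\ell_f&=\Delta_f(\pi)/G.
\end{aligned}\tag{2}$$

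The first identity follows from Lemma 4.1, and the second from telescoping the Bellman equations.

Given a distribution $q$ with full support on $\mathcal F$, put $F=\sum_fq(f)\ell_f$. A *step* produces a policy $\pi$, functions $u_f$ and numbers $d_f$.

**Trajectory step.** Choose $\pi$ to minimize $\mathbb E_\pi F$. Set $u_f=\psi_F\ell_f$ and $d_f=\Delta_f(\pi)$.

**Pair step**, with parameter $\kappa\in(0,1)$. If some $\pi$ has $p_\pi(F>0)<\kappa$, take that policy and set $u_f=d_f=0$. Otherwise choose $b>0$ such that

$$\min_\pi\mathbb E_{p_\pi}\min(F/b,1)=\kappa. \tag{3}$$

Take a minimizer $\pi$, and set $u_f=\min(1,b/F)\ell_f$ and $d_f=\mathbb E_{p_\pi}u_f/\kappa$.

Write $\bar u=\sum_fq(f)u_f$ and $\bar d=\sum_fq(f)d_f$. Call a step *$\rho$-balanced* if, for every $q$,

$$0\le u_f\le\ell_f,\qquad 0\le d_f\le1/\rho,\qquad \mathbb E_p\bar u\le\bar d,\qquad \mathbb E_p[r\bar u]\ge\rho\bar d. \tag{4}$$

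**Lemma 4.2.** *The trajectory step is $\eta$-balanced. The pair step is well defined and $\eta\kappa$-balanced, and it satisfies $\Delta_f(\pi)\le G\kappa(1+d_f)$.*

EQ-IL has a parameter $\lambda>0$. For each $j\in\{2,\dots,\lfloor1/\lambda\rfloor\}$, it makes one pass through the data, starting from weights $w_j(f)=1/N$. In round $i$ it applies the step to the normalized weights, obtains $(\pi_{j,i},u_{j,i,f},d_{j,i,f})$, and updates

$$w_j(f)\leftarrow w_j(f)\exp\Big(\lambda^2d_{j,i,f}+\frac{j^2\lambda^2-y_i}{j}\,u_{j,i,f}(x_i)\Big). \tag{5}$$

Pass $j$ therefore treats scores above $j^2\lambda^2$ as positive evidence and scores below it as negative evidence.

The weights themselves select the threshold. Let $W_j$ be the final total weight of pass $j$, and let $J$ be the largest index with $W_J\le3/\delta$. The output $\hat\pi$ is the uniform mixture of $\pi_{J,1},\dots,\pi_{J,n}$.

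### 4.3 Theoretical Analysis

Both upper bounds follow from one inequality. Let $\xi_f=\mathbb E_p[(c-\beta)_+\ell_f]$.

**Theorem 4.3.** *Suppose that Assumption 3.1(i) holds, the step is $\rho$-balanced, and $25\lambda^2\le h(\rho)$. For each fixed $f\in\mathcal F$, with probability at least $1-\delta$, the index $J$ exists and*

$$\frac1n\sum_{i=1}^nd_{J,i,f}\le\frac{L}{n\lambda^2}+\frac{2\xi_f}{\lambda(\sqrt\beta+\lambda)}.$$

The true reward has $\xi_{f^*}=0$, which gives our main result.

**Theorem 4.4 (upper bounds).** *Under Assumption 3.1, EQ-IL satisfies $\Delta(\hat\pi)\le\varepsilon$ with probability at least $1-\delta$ in each of the following cases.*

*(a) The data are trajectories, $\lambda^2=L/(n\varepsilon)$, and*

$$n\ge\frac{25L}{\varepsilon\,h(\eta)}.$$

*(b) The data are pairs, $\lambda^2=L/n$, $\kappa=\varepsilon/(2G)$, and*

$$n\ge\frac{25L}{h(\eta\varepsilon/(2G))}.$$

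Neither choice of parameters involves $g$, $\beta$ or $\eta$. The next theorem shows that knowing them would not help.

**Theorem 4.5 (lower bounds).** *Fix any $(g,\beta)$ with $\beta\le1/2$, and let $\eta\le1/2$. Suppose that one of the following holds.*

*(a) The data are trajectories, and for some integer $K\ge3$,*

$$N\ge16K^4,\qquad \varepsilon\le\frac1{2K},\qquad 1024\,n\varepsilon\,h\Big(\frac{\eta K}{K-1}\Big)\le\log N.$$

*(b) The data are pairs, $N\ge256$, $\varepsilon\le1/16$, and $256\,n\,h(16\eta\varepsilon)\le\log N$.*

*Then there are an MDP, a class of $N$ returns and a distribution $p$ with the following property. Every learner, even one that knows these objects and $g,\beta,\eta$, has $\Pr(\Delta(\hat\pi)>\varepsilon)\ge1/2$ on some instance that has data distribution $p$ and satisfies Assumption 3.1. In (a), $H=1$. In (b), $H=G=2$.*

**Corollary 4.6.** *Let $\beta,\eta\le1/2$ and $\delta=1/3$. If $h(\eta)>0$, then for all sufficiently large $N$ and sufficiently small $\varepsilon$, the minimax number of scored trajectories is*

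$$\Theta\Big(\frac{\log N}{\varepsilon\,h(\eta)}\Big),$$

*with universal constants. If $h(\eta)=0$, no bound of the form $C\log N/\varepsilon$ holds. If $h(\eta')=0$ for some $\eta'>\eta$, then for large $N$ and small $\varepsilon$ no sample size suffices.*

For pairs, the two bounds match up to a constant factor in $n$ and a factor $O(G)$ in $\varepsilon$. Pairs are harder for a specific reason. The environment may force every policy into some state with probability about $\varepsilon$, while the non-optimal demonstrator goes there on purpose. Even the correct action in that state then has posterior about $\eta\varepsilon$. A trajectory score avoids this dilution because it also depends on how the state was reached.

Since the learner in Theorem 4.5 knows $p$, unlabeled demonstrations cannot improve these worst-case rates. The lower bounds use binary scores, and do not exclude gains when real-valued scores are known to be noiseless.

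### 4.4 Overall Algorithm

Appendix A gives pseudocode. For additive rewards, the trajectory step needs only ordinary dynamic programming. By (2), its policy is optimal for $\bar f=\sum_fq(f)f$. The quantities $V_F$ and $Q_F$ are obtained from $V_{1-\bar f}$ and $Q_{1-\bar f}$ by subtracting $\sum_fq(f)M_t^{1-f}$, where $M_t^{1-f}$ is the martingale in Appendix B.1. They are needed only along the observed trajectory. The running time is therefore polynomial in $n$, $N$, $H$ and the size of the MDP.

## 5 Consequences

### 5.1 Performance under Specific Annotators

Suppose that $c=g(r)$ for a strictly increasing $g$, and take $\beta=g(0)$. The affine function $v\mapsto\beta+(g(\eta/2)-\beta)(v-\eta/2)$ lies below $g$ and exceeds $\beta$ at $\eta$. Hence $h(\eta)>0$, and *every order-preserving annotator permits the $1/\varepsilon$ rate*.

Table 1 evaluates the bounds in four cases.

**Table 1.** Minimax number of scores divided by $\log N$, for $\eta\le1/2$, large $N$, small $\varepsilon$ and $G=2$. Constants may depend on the flip rate and on $k$.

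| Annotator | $g(\rho)$ | Trajectories | Pairs |
|---|---|---|---|
| Calibrated, $\beta=0$ | $\rho$ | $1/(\eta\varepsilon)$ | $1/(\eta\varepsilon)$ |
| Labels flipped at rate $\beta\in(0,\frac12)$ | $\beta+(1-2\beta)\rho$ | $1/(\eta^2\varepsilon)$ | $1/(\eta\varepsilon)^2$ |
| Power skew, $k\ge1$, $\beta=0$ | $\rho^k$ | $1/(\eta^k\varepsilon)$ | $1/(\eta\varepsilon)^k$ |
| Bias up to $\beta\in(0,\eta/2)$ | $(\rho-\beta)_+$ | $\eta/((\eta-2\beta)^2\varepsilon)$ | impossible |

The threshold in the last row is sharp: for $\eta/2<\beta\le1/2$, trajectories also fail. The clipped Gaussian noise tested by Liu et al. (2025) has a response curve whose slope is bounded below, so it obeys the upper bounds of the second row.

### 5.2 Robustness of EQ-IL

The reward class may be misspecified, and the better demonstrator need not be exactly optimal.

**Theorem 5.1.** *For trajectories, suppose only that Assumption 3.1(i) holds and $h(\eta)>0$, and set $\lambda^2=h(\eta)/25$. For each fixed $f\in\mathcal F$, with probability at least $1-\delta$,*

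$$\Delta_f(\hat\pi)\le\frac{25L}{n\,h(\eta)}+\frac{50\,\xi_f}{\phi(\eta)-\beta}.$$

*If $\pi_{\rm opt}$ is optimal for a return $f^*$ with $\|f-f^*\|_\infty\le\alpha$ and Assumption 3.1(ii) holds, then $\xi_f\le2\alpha$. If instead $\pi_{\rm opt}$ is arbitrary and $c=g(r)=\beta+\gamma r$, the last term equals $50\Delta_f(\pi_{\rm opt})$.*

In particular, an infinite reward class can be replaced by a $1/n$-cover in the supremum norm.

### 5.3 Learning without the Dynamics

For affine distortions, cloning can replace both the dynamics and the reward class. Let $\mu=\mathbb Ey>0$ and $p_+=cp/\mu$. Given policies $\pi_+,\pi_0$ and $\theta\in[0,1)$, define

$$D(z_t,a_t)=\prod_{k\le t}\pi_+(a_k\mid z_k)-\theta\prod_{k\le t}\pi_0(a_k\mid z_k),\qquad \tilde\pi(a\mid z_t)\propto D(z_t,a)_+.$$

This resembles contrastive decoding (Li et al., 2023) and the residual distribution of speculative decoding (Leviathan et al., 2023). Write $d_{\rm H}(P,Q)=\|\sqrt P-\sqrt Q\|_2$.

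**Theorem 5.2.** *For trajectories, if Assumption 3.1(ii) holds and $\theta^2\ge\beta/\mu$, then*

$$\Delta(\tilde\pi)\le\frac{\big(d_{\rm H}(p_{\pi_+},p_+)+\theta\,d_{\rm H}(p_{\pi_0},p)\big)^2}{(1-\theta)^2}.$$

If $c=g(r)=\beta+\gamma r$ with $\gamma>0$, then $p_+=(\beta p+\gamma\eta p_{\rm opt})/\mu$ is the law of a policy. Keeping each trajectory with probability $y$ gives about $\mu n$ samples from it. Clone $\pi_+$ from these samples and $\pi_0$ from all demonstrations.

Suppose that a finite class $\Pi$ contains policies with laws $p_+$ and $p$. Maximum likelihood on $m$ trajectories then has squared Hellinger error $O(\log(|\Pi|/\delta)/m)$ with probability $1-\delta$ (Foster et al., 2024, Proposition 2.1). The choice $\theta^2=\beta/\mu$ gives $(1-\theta)^2=h(\eta)/\mu$, and hence

$$\Delta(\tilde\pi)=O\Big(\frac{\log(|\Pi|/\delta)}{n\,h(\eta)}\Big).$$

Unlike EQ-IL, this method uses the ratio $\beta/\mu$ and a model of the demonstrators.

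## 6 Conclusion

Confidence scores need not be calibrated. Their worst-case value is determined by the convex envelope of the annotator's response, evaluated at $\eta$ for trajectories and near $\eta\varepsilon$ for state-action pairs. A learner can attain this value without knowing the annotator, by equalizing the criticism that demonstrations receive.

Our results are theoretical, and EQ-IL uses exact planning and enumerates the reward class. An efficient version for large classes remains open, as does the exact dependence on $G$ for pairs.

# Appendices

## A Algorithm

**Algorithm 1: EQ-IL**

1. **Input:** scored demonstrations $(x_i,y_i)_{i=1}^n$, the dynamics, $\mathcal F$, $\varepsilon$ and $\delta$.
2. Set $\lambda$, and for pairs also $\kappa$, as in Theorem 4.4.
3. **For** $j=2,\dots,\lfloor1/\lambda\rfloor$:
   - Set $w_j(f)=1/N$ for all $f$.
   - **For** $i=1,\dots,n$: apply the step to $q\propto w_j$, store $\pi_{j,i}$, and update $w_j$ by (5).
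   - Set $W_j=\sum_fw_j(f)$.
4. Let $J=\max\{j:W_j\le3/\delta\}$.
5. **Output** the uniform mixture of $\pi_{J,1},\dots,\pi_{J,n}$, or any policy if $J$ does not exist.

## B Derivations and Proofs

### B.1 Proof of Lemma 4.1

For $t\le H$, define

$$M_t^F=V_F(z_t)\prod_{k<t}\frac{V_F(z_k)}{Q_F(z_k,a_k)},$$

and let $M^F_{H+1}=\psi_FF$. Since $0\le V_F\le Q_F$, the identity $(V_F/Q_F)Q_F=V_F$ also holds when $Q_F=0$. Therefore $\mathbb E[M^F_{t+1}\mid z_t,a_t]=M^F_t$ for every action $a_t$. Under any policy,

$$\mathbb E_\pi[\psi_FF]=\mathbb EV_F(z_1)=\min_{\pi'}\mathbb E_{\pi'}F.\qquad\square$$

### B.2 Proof of Lemma 4.2

The first two conditions of (4) are immediate for both steps. In both cases, $\mathbb E_p[r\bar u]=\eta\mathbb E_{p_{\rm opt}}\bar u$.

**Trajectories.** We have $\bar u=\psi_FF$, and (2) gives $\bar d=\min_{\pi'}\mathbb E_{\pi'}F$. By Lemma 4.1, $\bar u$ has mean $\bar d$ under both demonstrators. Hence $\mathbb E_p\bar u=\bar d$ and $\mathbb E_p[r\bar u]=\eta\bar d$.

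**Pairs.** In the first case, (4) is trivial. Since $q$ has full support, $\ell_f\le\mathbf 1\{F>0\}$, and so $\Delta_f(\pi)\le G\kappa$.

In the second case, the left side of (3) is a minimum over finitely many deterministic policies, and is thus continuous in $b$. For small $b$ it equals $\min_\pi p_\pi(F>0)\ge\kappa$, and it tends to zero as $b\to\infty$. So a solution exists.

Now $\bar u=\min(F,b)$ and $\bar d=b$. This gives $\mathbb E_p\bar u\le\bar d$, and (3) gives $\mathbb E_{p_{\rm opt}}\bar u\ge\kappa\bar d$. Finally, $\ell_f\le u_f+\mathbf 1\{F>b\}$ and $p_\pi(F>b)\le\kappa$. Thus $\mathbb E_{p_\pi}\ell_f\le\kappa d_f+\kappa$, and (2) completes the proof. $\square$

### B.3 Proof of Theorem 4.3

Put $\mu=\phi(\rho)$ and $j_0=\lfloor\sqrt\beta/\lambda\rfloor+1$. The hypothesis gives

$$\sqrt\beta<j_0\lambda,\qquad (j_0+4)\lambda\le\sqrt\beta+5\lambda\le\sqrt\mu\le1. \tag{6}$$

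Also $\lambda\le1/5$, and $\lambda^2d_f\le h(\rho)/(25\rho)\le1/25$. In each round, the step depends only on earlier samples. We condition on those samples and omit the indices $j,i$ from $u$ and $d$.

**Step 1: the criticized demonstrations score well.** Let $U=\mathbb E_p\bar u\le\bar d$. We claim that

$$\mathbb E[y\bar u(x)]\ge\mu\bar d-\beta(\bar d-U). \tag{7}$$

This is trivial if $\bar d=0$. Otherwise, let $R$ have mass $p(x)\bar u(x)/\bar d$ at $r(x)$ for each $x$, and the remaining mass $1-U/\bar d$ at zero. By (4), $\mathbb ER\ge\rho$.

Because $\phi$ is convex and $\phi(\rho)>\phi(0)$, it is increasing on $[\rho,1]$. Jensen's inequality gives $\mathbb E\phi(R)\ge\mu$, that is,

$$\mathbb E_p[\phi(r)\bar u]+\phi(0)(\bar d-U)\ge\mu\bar d.$$

Since $c\ge\phi(r)$ and $\phi(0)\le\beta$, this proves (7).

**Step 2: pass $j=j_0+1$ is accepted.** By (6), this pass is run and $(j+3)\lambda\le\sqrt\mu$. Write the exponent in (5) as $A_f-B_f$, where

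$$A_f=\lambda^2(d_f+ju_f)\in[0,1],\qquad B_f=yu_f/j\ge0.$$

The inequality $e^v\le1+v+v^2$ for $v\le1$ gives

$$e^{A_f-B_f}\le1+(A_f+A_f^2)-(B_f-B_f^2).$$

Using $\lambda^2d_f\le1/25$, $j\lambda\le1$, $u_f\le1$ and $j\ge2$, we have

$$A_f^2\le2\lambda^4d_f^2+2j^2\lambda^4u_f^2\le\lambda^2(d_f+2u_f),$$

$$B_f-B_f^2\ge\frac{j-1}{j^2}\,yu_f\ge\frac{yu_f}{j+2}.$$

Average over $f\sim q$ and over the new sample. By (7) and $\beta\le(j+2)^2\lambda^2$, the expected growth factor of the total weight is at most

$$1+2\lambda^2\bar d+(j+2)\lambda^2U-\frac{\mu\bar d-\beta(\bar d-U)}{j+2}
\le1+\bar d\Big((j+4)\lambda^2-\frac{\mu}{j+2}\Big).$$

This is at most one, because $(j+2)(j+4)\lambda^2\le(j+3)^2\lambda^2\le\mu$. Hence $\mathbb EW_{j_0+1}\le1$. By Markov's inequality, with probability at least $1-\delta/3$, the index $J$ exists and exceeds $j_0$.

**Step 3: no higher threshold harms $f$.** For $j>j_0$, let

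$$S_j=\sum_{i=1}^n(y_i/j-j\lambda^2)\,u_{j,i,f}(x_i),\qquad k=j-j_0,\qquad s=k/j\in(0,1).$$

Since $yu_f\in[0,1]$, convexity gives $e^{syu_f}\le1+yu_f(e^s-1)$. We have $e^s-1\le2s$. By (6), we also have

$$\beta(e^s-1)\le\frac{\beta s}{1-s}=\frac{\beta k}{j_0}\le kj\lambda^2.$$

Using $c\le\beta+(c-\beta)_+$, we obtain

$$\begin{aligned}
\mathbb E\big[e^{k(y/j-j\lambda^2)u_f}\mid x\big]
&\le e^{-kj\lambda^2u_f}(1+kj\lambda^2u_f)+2s(c-\beta)_+u_f\\
&\le1+2s(c-\beta)_+\ell_f.
\end{aligned}$$

Iterating over the rounds gives $\mathbb Ee^{kS_j}\le e^{2sn\xi_f}$. Therefore

$$\Pr\big(S_j>2n\xi_f/j+\log(3/\delta)\big)\le(\delta/3)^{j-j_0}.$$

These probabilities sum over $j>j_0$ to at most $\delta/2$.

**Step 4: conclusion.** Outside the failure events of Steps 2 and 3,

$$\frac1N\exp\Big(\lambda^2\sum_id_{J,i,f}-S_J\Big)\le W_J\le\frac3\delta,$$

and so $\lambda^2\sum_id_{J,i,f}\le L+2n\xi_f/J$. Divide by $n\lambda^2$ and use $J\lambda\ge\sqrt\beta+\lambda$. $\square$

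### B.4 Proof of Theorem 4.4

By (2), $\mathbb E_{p_{\rm opt}}\ell_{f^*}=0$. On the support of $p$, the condition $\ell_{f^*}(x)>0$ therefore implies $r(x)=0$, and hence $c(x)\le\beta$. Thus $\xi_{f^*}=0$.

For (a), apply Theorem 4.3 with $\rho=\eta$. It gives

$$\Delta(\hat\pi)=\frac1n\sum_id_{J,i,f^*}\le\frac{L}{n\lambda^2}=\varepsilon.$$

For (b), apply it with $\rho=\eta\kappa$. The average of $d_{J,i,f^*}$ is at most one, so Lemma 4.2 gives $\Delta(\hat\pi)\le2G\kappa=\varepsilon$. $\square$

### B.5 Proof of Theorem 4.5 and Corollary 4.6

We use one construction for both parts. In (b), take $K=2$. Set $m=2K\varepsilon\le1$ and

$$\bar r=\begin{cases}\eta&\text{in (a)},\\ \eta m/(\eta m+1-\eta)&\text{in (b)},\end{cases}
\qquad \rho=\frac{K\bar r}{K-1},\qquad \mu=\max\{\phi(\rho),\beta\}.$$

In both cases $\rho\le3/4$, and in (b) also $\rho\le16\eta\varepsilon$. Convexity gives $\mu\le(1-\rho)\beta+\rho\le7/8$. Bounding the Bernoulli divergence by the $\chi^2$ divergence,

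$$\mathrm{kl}(\beta,\mu)\le\frac{(\mu-\beta)^2}{\mu(1-\mu)}\le32h(\rho). \tag{8}$$

If $\mu=\beta$, the divergence is zero and the bound is trivial.

**Step 1: realizing the convex envelope.** Let $\zeta=1/(16n)$. We construct $r_l,c_l\in[0,1]$, indexed by $l\in\mathbb Z_M$, with these properties:

- the $r_l$ have average $\rho$;
- the $c_l$ have average in $[\mu,\mu+\zeta]$;
- $c_l\ge g(r_l)$, and $c_l\le\beta$ whenever $r_l=0$.

Choose a finite convex combination with $\sum_k\omega_kv_k=\rho$ and $\sum_k\omega_kg(v_k)\le\phi(\rho)+\zeta/2$. Use $\lfloor M\omega_k\rfloor$ copies of each $v_k$. Give any remaining entries the common value that makes the average $\rho$. This value is a convex combination of the $v_k$, and the number of remaining entries is bounded independently of $M$.

For large $M$, the average of $g(r_l)$ therefore lies in $[\phi(\rho),\phi(\rho)+\zeta]$. If it is at least $\beta$, set $c_l=g(r_l)$. Otherwise $\mu=\beta$. In that case set $c_l=\max\{g(r_l),v\}$, choosing $v\in[0,\beta]$ by continuity so that the average is $\beta$.

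**Step 2: the MDP.** Let $B=16n^2$. The *decision states* are the pairs $(\sigma,b)$ with $\sigma\in[K]^N$ and $b\in[B]$. There is also a neutral state $\bot$. Actions are pairs $(k,l)\in[K]\times\mathbb Z_M$.

In (a), $H=1$. The state is a uniform decision state with probability $m$, and is $\bot$ otherwise.

In (b), $H=2$ and the episode starts from a separate fixed state. A first action with $k=1$ leads to the distribution just described. A first action with $k=2$ always leads to a uniform decision state.

For $\nu\in[N]$, the return $f_\nu$ is paid at the last step. It is zero if that step plays $k=\sigma(\nu)$ in a decision state $(\sigma,b)$, and is one otherwise. In (b) we may take $G=2$.

**Step 3: demonstrators and scores.** Draw $\nu$ uniformly. For each decision state, draw an independent uniform shift $o\in\mathbb Z_M$. In that state, assign to $a=(k,l)$ the values

$$(r_a,c_a)=\begin{cases}(0,\beta)&k=\sigma(\nu),\\(r_{l+o},c_{l+o})&k\ne\sigma(\nu).\end{cases}$$

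The average of $r_a$ over actions is $\bar r$, so the following are probability distributions:

$$\pi_{\rm opt}(a)=\frac{r_a}{KM\bar r},\qquad \pi_{\rm non}(a)=\frac{1-r_a}{KM(1-\bar r)}.$$

Both demonstrators play a fixed action at $\bot$. In (b), $\pi_{\rm opt}$ starts with $(1,0)$ and $\pi_{\rm non}$ starts with $(2,0)$. The policy $\pi_{\rm opt}$ has return one and is optimal for $f_\nu$.

In both parts, the optimal demonstrator contributes a fraction $\bar r$ of the data at each decision state. Under $p$, the action there is consequently uniform, and its posterior is $r_a$. In particular, $p$ does not depend on $\nu$ or on the shifts.

Let scores be Bernoulli, with mean $c_a$ in decision states and mean $g(r(x))$ elsewhere. The latter means do not depend on $\nu$ or on the shifts. Every instance satisfies Assumption 3.1.

**Step 4: removing the shifts.** Let $P_\nu$ be the law of $n$ i.i.d. samples in which the mean score at a decision state is $\beta$ if $k=\sigma(\nu)$ and $\mu$ otherwise. Everything else is unchanged.

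Two samples share a decision state with probability at most $n^2/B$. Outside that event, averaging over the shifts makes the scores conditionally independent, with means within $\zeta$ of those under $P_\nu$. Given $\nu$, the actual sample law is therefore within total variation distance $n^2/B+n\zeta=1/8$ of $P_\nu$.

Let $Q$ be the analogous law with mean $\mu$ for all actions at decision states. A sample lies in a decision state and has $k=\sigma(\nu)$ with probability $m/K=2\varepsilon$ in (a), and at most $1/2$ in (b). By (8), the monotonicity of $h$ and the hypotheses,

$$\mathrm{KL}(P_\nu\|Q)\le\tfrac1{16}\log N. \tag{9}$$

**Step 5: a policy is $\varepsilon$-optimal for few returns.** Every policy $\pi$ reaches a decision state with probability at least $m$, and $\sigma$ is uniform given that event. Let $\pi(k\mid\sigma)$ be the conditional probability of then choosing first coordinate $k$. We have

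$$\Delta_{f_\nu}(\pi)\ge m\,\mathbb E_\sigma\pi(\sigma(\nu)\mid\sigma).$$

Suppose that $T=\{\nu:\Delta_{f_\nu}(\pi)\le\varepsilon\}$ is nonempty. Let $Z_k$ be the fraction of $\nu\in T$ with $\sigma(\nu)=k$. The coordinates of $\sigma$ are independent, so $\mathbb E\sum_k(Z_k-1/K)^2\le1/|T|$. Averaging over $\nu\in T$ gives

$$\frac1{2K}=\frac\varepsilon m\ge\mathbb E_\sigma\sum_k\pi(k\mid\sigma)Z_k\ge\mathbb E_\sigma\min_kZ_k\ge\frac1K-\frac1{\sqrt{|T|}}.$$

Hence $|T|\le4K^2$.

**Step 6: Fano's argument.** Under $Q$, the output is independent of $\nu$, so it is $\varepsilon$-optimal with probability at most $4K^2/N$. Let $P_{\rm succ}$ be the success probability under $P_\nu$, averaged over $\nu$. Data processing and (9) give

$$P_{\rm succ}\log\frac{N}{4K^2}\le\frac{\log N}{16}+\log2.$$

Since $N/(4K^2)\ge\sqrt N\ge16$, we get $P_{\rm succ}\le1/8+1/4$. By Step 4, the actual success probability, averaged over $\nu$ and the shifts, is at most $1/2$. Some fixed instance therefore has success probability at most $1/2$. This proves Theorem 4.5.

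**The corollary.** By continuity, $h(\eta K/(K-1))\to h(\eta)$ as $K\to\infty$. If $h(\eta)>0$, fix $K$ so that this quantity is at most $2h(\eta)$. For $N\ge16K^4$ and $\varepsilon\le1/(2K)$, every $n\le\log N/(2048\,\varepsilon h(\eta))$ is then insufficient, and Theorem 4.4(a) gives the matching upper bound.

If $h(\eta)=0$, the same quantity can be made arbitrarily small, which rules out every constant $C$. If $h(\eta')=0$ for some $\eta'>\eta$, it is zero for large $K$, and Theorem 4.5(a) applies to every $n$. $\square$

### B.6 Proof of Theorem 5.1

Neither Lemma 4.2 nor Theorem 4.3 uses the optimality of $\pi_{\rm opt}$ or the condition $f^*\in\mathcal F$. With the stated $\lambda$,

$$\phi(\eta)-\beta=5\lambda(2\sqrt\beta+5\lambda)\le25\lambda(\sqrt\beta+\lambda).$$

Theorem 4.3 now gives the displayed bound.

For the second claim, let $E$ be the support of $p_{\rm opt}$, and take a policy with trajectory law $p$. Define $\pi'$ to draw each action from that policy, but to redraw from $\pi_{\rm opt}$ whenever the action has probability zero under $\pi_{\rm opt}$. Then $p_{\pi'}$ is supported on $E$, and $p_{\pi'}\ge p$ on $E$.

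Since $\ell_{f^*}=0$ on $E$, the policy $\pi'$ is optimal for $f^*$. Assumption 3.1(ii) gives

$$\xi_f\le\mathbb E_p[\mathbf 1_E\ell_f]\le\mathbb E_{\pi'}\ell_f=\Delta_f(\pi')\le2\alpha.$$

In the affine case, $\xi_f=\gamma\eta\Delta_f(\pi_{\rm opt})$ and $\phi(\eta)-\beta=\gamma\eta$. $\square$

### B.7 Proof of Theorem 5.2

Along a trajectory, write $D_t=D(z_t,a_t)$ and $D_0=1-\theta$. Then $\sum_aD(z_t,a)=D_{t-1}$. By induction, every history reached by $\tilde\pi$ has $D_{t-1}>0$, and the normalizer $\sum_aD(z_t,a)_+$ is at least $D_{t-1}$. Thus $\tilde\pi$ is well defined there, and $\tilde\pi(a_t\mid z_t)\le(D_t)_+/D_{t-1}$. Multiplying over $t$ and including the transition probabilities gives

$$p_{\tilde\pi}\le\frac{(p_{\pi_+}-\theta p_{\pi_0})_+}{1-\theta}.$$

Let $e=|\sqrt{p_{\pi_+}}-\sqrt{p_+}|+\theta|\sqrt{p_{\pi_0}}-\sqrt p|$. Where $p_{\rm opt}=0$, Assumption 3.1(ii) gives $p_+\le\theta^2p$, and hence $\sqrt{p_{\pi_+}}\le\theta\sqrt{p_{\pi_0}}+e$. By convexity of the square,

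$$p_{\pi_+}\le\theta p_{\pi_0}+\frac{e^2}{1-\theta}$$

on this set. Since $\ell_{f^*}\le\mathbf 1\{p_{\rm opt}=0\}$, we conclude that

$$\Delta(\tilde\pi)\le p_{\tilde\pi}(p_{\rm opt}=0)\le\frac{\|e\|_2^2}{(1-\theta)^2}.$$

The triangle inequality for $\|e\|_2$ completes the proof. $\square$
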